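# Degenerate Conformal Coverage for Time Series: Construction and Variance Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

The realized coverage of split conformal prediction is asymptotically normal under summable functional dependence, but the known limit theorem permits zero variance. We ask whether zero can occur, and show that it can. For every finite set of nominal levels, we construct a score process with summable functional dependence whose limiting variance vanishes exactly at those levels. There, realized coverage converges at rate $n^{-1+o(1)}$ without any updating of the cutoff, and the normal reference for the coverage test fails. Conversely, a bounded conditional density allows only finitely many degenerate levels. We also prove an explicit lower bound on the variance, of optimal order in the memory length. It validates the coverage test when the dependence coefficients decay as $k^{-a}$ with $a>1$, where $a>3$ was previously required. The critical exponent $1$ cannot be lowered.

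## 1 Introduction

Split conformal prediction chooses a cutoff from $n$ calibration scores and applies it to the next $m$ observations. The fraction covered is its realized coverage. Zhai, Cheng and Wu (2026), henceforth ZCW, prove a central limit theorem (CLT) for this fraction under a summable functional dependence measure (FDM). Their theorem allows a zero limiting variance, whereas their coverage test needs a positive one, which they obtain from a much stronger decay condition. Two questions follow. Can the variance vanish under the assumptions of the CLT, and at which nominal levels? When it is positive, how small can it be?

Suppose that intervals with nominal coverage $90\%$ are evaluated on $m$ observations. With iid scores, the number of misses fluctuates on the scale $\sqrt m$. A periodic sequence can miss exactly once in ten steps, but it remembers its phase forever. We ask whether a short-memory process can keep count almost as well.

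Coverage fluctuations have also been studied for exchangeable scores (Gazin, 2024) and clustered scores (Noonan, 2026). Cotton (2026) considers how dependence affects the probability content of the cutoff. Online methods reach a coverage error of order $1/m$ by adjusting the cutoff after each outcome (Gibbs and Candès, 2021). Our cutoff stays fixed.

Classical theory treats degenerate sums through coboundaries (Leonov, 1961; Janson, 2015). For counts, bounded fluctuations force a periodic component (Aizenman, Goldstein and Lebowitz, 2001), and the positivity proof of ZCW is of this type. Such arguments do not exclude unbounded fluctuations of order $o(\sqrt m)$, and they give no numerical bound. Counts with sublinear variance are called hyperuniform. Examples include the discrete sine process, which is isomorphic to an iid sequence (Lyons and Steif, 2003), and the processes obtained from fair partitions by Klatt, Last, Lotz and Yogeshwaran (2025) and Lotz and Klatt (2026). These works do not supply a causal representation with summable FDM. We know of no earlier nonconstant binary process that has both summable FDM and zero long-run variance.

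Several of our tools are borrowed. We merge fractional parts, as in pivotal sampling (Deville and Tillé, 1998), along a Cartesian tree (Vuillemin, 1980), and we round with the queue of Lindley (1952). To obtain summability we use sparse sets that contain a translate of every small configuration, in the spirit of Alon, Bukh and Sudakov (2009). The lower bound places the process on a cycle whose expected count is not an integer, an idea familiar from the theorem of Lieb, Schultz and Mattis (1961).

The paper makes three contributions.

1. **Degenerate levels.** Under summable FDM and a bounded conditional density, the possible sets of degenerate levels are exactly the finite sets. In our examples, realized coverage converges almost as fast as its integer structure permits.
2. **A variance floor.** An effective memory of $N$ steps forces a variance of at least $1/(768N)$. The order $1/N$ is attained.
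3. **Inference.** The block variance estimator of ZCW is consistent under the assumptions of their CLT alone. Their test is therefore valid at every nondegenerate level, and we identify the critical decay exponent for validity at all levels.

Section 2 fixes notation. Section 3 characterizes the degenerate levels, and Section 4 gives the floor and its consequences for testing. All proofs are in the appendix.

## 2 Setup

Let $V_t=|Y_t-\widehat\mu(X_t)|$ be the scores of a fixed predictor. Every nonnegative process arises in this way, with $\widehat\mu=0$. We assume that $V_t=H(\ldots,\varepsilon_{t-1},\varepsilon_t)$ for iid innovations $\varepsilon_t$. Write $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$, and let $F$ be the CDF of $V_t$.

For a nominal level $p=1-\alpha$, the cutoff $\widehat q_n$ is the order statistic of $V_1,\ldots,V_n$ with rank $k_n=\lceil(n+1)p\rceil$. Realized coverage is

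$$\widehat{\mathrm{Cov}}_{n,m}=\frac1m\sum_{t=n+1}^{n+m}\mathbf 1\{V_t\le\widehat q_n\}.$$

A star indicates that $\varepsilon_0$ has been replaced by an independent copy. Following Wu (2005) and ZCW, put

$$\theta_k=\sup_v\|\mathbf 1\{V_k\le v\}-\mathbf 1\{V_k^*\le v\}\|_2,\qquad \Theta=\sum_{k\ge0}\theta_k,\qquad \tau_N=\sum_{k\ge N}\theta_k^2 .$$

The next two assumptions are those of ZCW.

**Assumption 1 (Functional dependence).** $F$ is continuous and $\Theta<\infty$.

**Assumption 2 (Regularity at level $p$).** Near $q=F^{-1}(p)$, $F$ has a density that is bounded above, bounded away from zero, and continuous at $q$. Scores at distinct times are almost surely distinct.

Let $I_t(p)=\mathbf 1\{F(V_t)\le p\}$. Under Assumption 1, the series

$$\sigma^2(p)=\sum_{h\in\mathbb Z}\operatorname{Cov}\{I_0(p),I_h(p)\}$$

converges absolutely. Under Assumptions 1–2, ZCW (Theorems 2–3) prove that, as $n,m\to\infty$,

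$$F(\widehat q_n)-p=O_{\mathbb P}(n^{-1/2}),\qquad \sqrt{\frac{nm}{n+m}}\,(\widehat{\mathrm{Cov}}_{n,m}-p)\xrightarrow{d}N(0,\sigma^2(p)).\tag{1}$$

We call $p\in(0,1)$ *degenerate* if $\sigma(p)=0$.

Their test uses $B=\lfloor n/\ell\rfloor$ consecutive calibration blocks of length $\ell$. Let $\widehat S_j$ count the scores in block $j$ that are at most $\widehat q_n$, and let $\overline S$ be the average count. The test compares

$$T_{n,m}=\frac{\widehat{\mathrm{Cov}}_{n,m}-p}{\widehat\sigma\sqrt{1/n+1/m}},\qquad \widehat\sigma^2=\frac1{\ell B}\sum_{j=1}^B(\widehat S_j-\overline S)^2,$$

with $N(0,1)$. ZCW justify it under the extra condition $\sum_k(\sum_{j\ge k}\theta_j)^{1/2}<\infty$. For $\theta_k\asymp k^{-a}$, this means $a>3$.

## 3 General time series

To limit the number of degenerate levels, we bound the conditional density of the scores on the probability scale.

**Assumption 3 (Conditional density).** For some $L<\infty$ and all $0<u<v<1$,
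$$\mathbb P\{u<F(V_t)\le v\mid\mathcal F_{t-1}\}\le L(v-u)\quad\text{almost surely}.$$

**Theorem 1 (The degenerate levels).**

*(i) Under Assumptions 1 and 3, for $0<u<v<1$ and $\delta=v-u$,*

$$\sigma(u)+\sigma(v)\ge\sqrt\delta\,\{1-\psi(\delta)\},\qquad \psi(\delta)=L\delta+\sum_{k\ge1}\min\{L\delta,\,2\theta_k^2/\delta\}.\tag{2}$$

*Moreover, $\psi(\delta)\to0$ as $\delta\downarrow0$, so only finitely many levels are degenerate.*

*(ii) Let $0=p_0<p_1<\dots<p_r<p_{r+1}=1$. There is a score process, uniform on $[0,1]$, that satisfies Assumptions 1 and 3, satisfies Assumption 2 at every level, and has*

$$\sigma^2(p)=\frac{(p-p_{i-1})(p_i-p)}{p_i-p_{i-1}},\qquad p_{i-1}\le p\le p_i.\tag{3}$$

*Its degenerate levels are exactly $p_1,\ldots,p_r$. It also satisfies $\theta_k=O(k^{-a})$ for every $a<1$.*

*Proof: Appendices A.1–A.4.*

Thus one short-memory process can be degenerate at $90\%$, $95\%$ and $99\%$ simultaneously. Formula (3) also shows that the leading constant in (2) is exact.

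Part (i) is local. If Assumption 3 holds only on an interval of levels, that interval contains finitely many degenerate levels. The hypotheses of ZCW's Theorem 1(ii) provide such an interval around the nominal level.

The obstacle in part (ii) is summability. If one innovation alters the count, the process must compensate later. A natural hierarchical rule compensates at lag $k$ with probability $O(k^{-2})$, and the square roots of these bounds just fail to be summable. We split the rule into terms involving few innovations each. Each term is then delayed until every innovation it uses lies at a lag divisible by a large prime. Almost all influence then falls on a sparse set of lags, which makes the sum of square roots converge.

The next theorem describes realized coverage for this process. Put $w(x)=\exp\{(\log x)^{1/3}\}$, which grows more slowly than every power of $x$.

**Theorem 2 (Realized coverage at a degenerate level).** *For the process constructed in Theorem 1(ii) and $p\in\{p_1,\ldots,p_r\}$, as $n,m\to\infty$,*

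$$\widehat{\mathrm{Cov}}_{n,m}-p=O_{\mathbb P}\{w(n)/n+w(m)/m\}.$$

*If also $m/n\to\kappa\in(0,\infty)$ and $\ell=\lfloor n^\zeta\rfloor$ with $0<\zeta<1$, then $T_{n,m}\to0$ in probability.*

*Proof: Appendix A.5.*

Realized coverage is a multiple of $1/m$, so for $m\asymp n$ the rate is optimal up to the factor $w(n)$. The two-sided test has limiting rejection probability zero. In particular, Assumptions 1–3 do not justify its normal reference.

## 4 A study of regularly decaying dependence

The construction relies on irregular coefficients $\theta_k$. We now show that degeneracy requires a definite amount of influence beyond every lag. A small tail $\tau_N$ at a single scale already bounds the variance from below.

**Theorem 3 (Variance floor).** *Let $0<p<1$.*

*(i) Under Assumption 1, if an integer $N\ge1/\{2\min(p,1-p)\}$ satisfies $N\tau_N\le1/128$, then*

$$\sigma^2(p)\ge\frac1{768N}.$$

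*(ii) For every $N\ge1$, some score process satisfies Assumptions 1–3, has $\tau_N=0$, and has $\sigma^2(p)\le150/N$.*

*(iii) Under Assumption 1, if $\theta_k=O(k^{-1}\log k)$, then no level is degenerate.*

*Proof: Appendices B.1–B.2.*

For scores determined by the latest $N$ innovations, parts (i) and (ii) show that the smallest possible variance has order $1/N$ as $N\to\infty$. Part (iii) covers every nonincreasing summable sequence $\theta_k$. When $\sum_k k\theta_k^2<\infty$, positivity alone can also be obtained by running the coboundary argument of ZCW in $L^1$. The floor requires a different argument.

It remains to estimate the variance. Batch means are classical (Flegal and Jones, 2010), and here they need no extra decay.

**Proposition 4 (Variance estimation and testing).** *Under Assumptions 1–2, if $\ell\to\infty$ and $\ell/n\to0$, then $\widehat\sigma\to\sigma(p)$ in probability. If $p$ is nondegenerate and $m\to\infty$, then $T_{n,m}\xrightarrow{d}N(0,1)$.*

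*Proof: Appendix B.3.*

Within Assumptions 1–2, the bound $\theta_k=O(k^{-a})$ therefore guarantees the normal reference if and only if $a\ge1$. Sufficiency follows from Theorem 3(iii), and necessity from Theorems 1(ii) and 2. Under Assumption 3, no decay rate is needed outside a finite set of levels.

## 5 Discussion

The zero-variance case in the CLT for realized coverage does occur, and at any prescribed finite set of levels. Regular decay excludes it, so the coverage test applies more widely than was known.

Our example is designed to locate the boundary of the theory, and we do not propose it as a forecasting model. The constants in Theorem 3 are not optimized. We do not know whether infinitely many levels can be degenerate without Assumption 3. We have also not located the exact boundary between the envelopes $k^{-1}\log k$ and $k^{-1+o(1)}$.

## Appendix A. Proofs for general time series

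Appendix A.1 collects dependence bounds and proves finiteness. Appendix A.2 builds an integer-valued process with very regular sums, and Appendix A.3 develops a rounding rule. Appendix A.4 combines them into scores, whose realized coverage is analyzed in Appendix A.5.

### A.1 Dependence bounds and finiteness

Let $P_t=\mathbb E(\cdot\mid\mathcal F_t)-\mathbb E(\cdot\mid\mathcal F_{t-1})$. We use two standard facts (Wu, 2005; ZCW, Appendices A.1 and A.5). First, under Assumption 1, the series $\mathcal D_t(p)=\sum_{k\ge0}P_tI_{t+k}(p)$ converges absolutely in $L^2$. It defines stationary ergodic martingale differences with

$$\|\mathcal D_0(p)\|_2=\sigma(p),\qquad \Big\|\sum_{t=1}^N\{I_t(p)-p-\mathcal D_t(p)\}\Big\|_2=o(\sqrt N).\tag{4}$$

Second, every bounded stationary causal process $f_t$ satisfies

$$\Big\|\sum_{t=1}^N(f_t-\mathbb Ef_t)\Big\|_2\le\sqrt N\sum_{k\ge0}\|f_k-f_k^*\|_2.\tag{5}$$

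Write $\mathbb E_A$ for conditional expectation given $(\varepsilon_s)_{s\in A}$, and $f^{(s)}$ for $f$ with $\varepsilon_s$ resampled. For $s\notin A$, conditional Jensen gives $\|\mathbb E_{A\cup\{s\}}f-\mathbb E_Af\|_1\le\|f-f^{(s)}\|_1$. Adding coordinates one at a time and using martingale convergence, we obtain

$$\|\mathbb E_{A'}f-\mathbb E_Af\|_1\le\sum_{s\in A'\setminus A}\|f-f^{(s)}\|_1,\qquad A\subset A'\subset\mathbb Z.\tag{6}$$

For $f=I_t(p)$, the summand is at most $\theta_{t-s}^2$ when $s\le t$, and is zero otherwise.

*Proof of Theorem 1(i).* Put $f_t=I_t(v)-I_t(u)$, an indicator with mean $\delta$. Assumption 3 gives $\mathbb E(f_k\mid\mathcal F_{-1})\le L\delta$ for all $k\ge0$. Hence $\mathbb E(f_0P_0f_0)\ge\delta-L\delta^2$.

For $k\ge1$ we have $P_0f_k\ge-L\delta$, and (6) gives $\|P_0f_k\|_1\le2\theta_k^2$. Thus $\mathbb E(f_0P_0f_k)\ge-\min\{L\delta^2,2\theta_k^2\}$. Summing over $k$ and applying Cauchy–Schwarz yields

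$$\delta\{1-\psi(\delta)\}\le\mathbb E[f_0\{\mathcal D_0(v)-\mathcal D_0(u)\}]\le\sqrt\delta\,\{\sigma(u)+\sigma(v)\}.$$

The $k$th summand of $\psi$ is at most $\sqrt{2L}\,\theta_k$, so $\psi(\delta)\to0$ by dominated convergence. Distinct degenerate levels are therefore separated by a fixed positive distance. ∎

### A.2 An integer-valued process with sparse influence

Intervals of times are intervals of integers. In the rest of Appendix A, the constants $c,C>0$ may depend on the prescribed levels.

A *primitive* of a sequence $(x_t)_{t\in\mathbb Z}$ is a real sequence $\Sigma$ with $\Sigma_t-\Sigma_{t-1}=x_t$. An integer sequence is *$(p,K,N)$-balanced* if it has a primitive such that

$$|\Sigma_t-pt|\le K\,w(N\vee|t|)\quad\text{for all }t\in\mathbb Z.$$

We will use that $w$ is increasing on $[1,\infty)$, that $w(2x)\le3w(x)$, and that $w'(x)\to0$ as $x\to\infty$.

**Lemma 5 (Sparse influence).** *Let $(U_t)$ be iid uniform on $[0,1]$. There is a deterministic set $\mathcal K$ of positive integers and, for each $p\in(0,1)$, a stationary causal integer-valued function $Q_t$ of $(U_t)$ with the following properties. Write $\Delta_k=\mathbb E|Q_k-Q_k^*|$. For all large $N=2^J$:*

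*(a) $Q$ is $(p,3,N)$-balanced with probability at least $1-CN^{-4}$.*

*(b) $\Delta_k\le CN^{-2}e^{-cJ^{1/4}}$ for $k\in(N/4,N]\setminus\mathcal K$.*

*(c) $|\mathcal K\cap(N/4,N]|\le CNe^{-\sqrt J/2}$ and $\sum_{N/4<k\le N}\Delta_k\le CN^{-1}e^{5J^{1/4}}$.*

*In addition, $\Delta_k=O(k^{-2+\epsilon})$ for every $\epsilon>0$.*

*Proof.* **Step 1: carries.** Call a pair $a<b$ an *arc* if $\max(U_a,U_b)<U_s$ for all $a<s<b$. Adjacent pairs are arcs, and we give them carry zero. For a longer arc, the *apex* is the interior site $s$ with smallest $U_s$, and the *carry* is

$$\lfloor p(b-a)\rfloor-\lfloor p(s-a)\rfloor-\lfloor p(b-s)\rfloor\in\{0,1\}.\tag{7}$$

Both $(a,s)$ and $(s,b)$ are arcs, and every arc within $[a,b]$ other than $(a,b)$ lies within one of them. By induction, the carries of all arcs within an arc $(a,b)$, including itself, sum to $\lfloor p(b-a)\rfloor$.

Let $Q_t^\circ$ be the total carry of the arcs ending at $t$. An arc longer than $g$ ends at $t$ only if $U_t$ is the smallest of $U_{t-g},\ldots,U_t$. This has probability less than $1/g$, so $Q_t^\circ$ is almost surely finite.

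**Step 2: expansion into charges.** For $j\ge1$, set

$$\lambda_j=j^{1/4},\qquad \rho_j=\lambda_j2^{-j},\qquad b_j=\lceil13\lambda_j\rceil.$$

An arc has *scale* $j$ if its length lies in $(2^{j-1},2^j]$. A site $s$ is *$j$-marked* if $U_s\le\rho_j$.

At scale $j$, let $A$ range over nonempty sets of integers with diameter at most $2^j$, and put $t=\max A$. Consider the $a\in A$ such that $t-a>2^{j-1}$, the set $A\cap(a,t)$ is nonempty, and $\max(U_a,U_t)<\min_{s\in A\cap(a,t)}U_s$. Let $\phi_j(A)$ be the sum of (7) over these $a$, with $b=t$ and with $s$ the minimizer in $A\cap(a,t)$. Then $0\le\phi_j(A)\le|A|$. Define the integer *charge*

$$\chi_j(A)=\mathbf 1\{\text{every site of }A\text{ is }j\text{-marked}\}\sum_{A':\,t\in A'\subset A}(-1)^{|A\setminus A'|}\phi_j(A').$$

It depends only on $(U_s)_{s\in A}$, and $|\chi_j(A)|\le4^{|A|}$.

If $t$ is $j$-marked, Möbius inversion shows that $\sum_{\max A=t}\chi_j(A)$ equals $\phi_j$ evaluated at the set of $j$-marked sites in $[t-2^j,t]$. Otherwise the sum is zero. Unmarked sites have larger $U$-values than marked ones. So in both cases the sum is the total carry of the scale-$j$ arcs ending at $t$ whose apex is $j$-marked. Consequently

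$$Q_t^\circ=R_t+\sum_j\sum_{\max A=t}\chi_j(A),$$

where $R_t$ is the total carry of the arcs ending at $t$ whose apex is unmarked at the scale of the arc.

**Step 3: delaying the small sets.** Let $\pi_{j,1}<\dots<\pi_{j,b_j}$ be the first primes above $e^{\sqrt j}$, and let $\Pi_j$ be their product. Bertrand's postulate gives $\pi_{j,i}\le2^ie^{\sqrt j}$, so

$$\Pi_j\le\exp(Cj^{3/4}).\tag{8}$$

For $A=\{a_1<\dots<a_h\}$ with $h\le b_j$, let $z_j(A)$ be the least $z\ge a_h$ such that

$$z\equiv a_i\pmod{\pi_{j,i}},\qquad i=1,\ldots,h.$$

By the Chinese remainder theorem, $z_j(A)<\max A+\Pi_j$. The map $z_j$ commutes with translations. Define

$$Q_t=R_t+\sum_j\sum_{\substack{|A|>b_j\\ \max A=t}}\chi_j(A)+\sum_j\sum_{\substack{|A|\le b_j\\ z_j(A)=t}}\chi_j(A).\tag{9}$$

Equivalently, $Q_t=Q_t^\circ+\Gamma_{t-1}-\Gamma_t$, where the charge in transit is

$$\Gamma_t=\sum_j\sum_{\substack{|A|\le b_j\\ \max A\le t<z_j(A)}}\chi_j(A).$$

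A charge of scale $j$ contributes to these sums only if $(t-\Pi_j,t]$ contains a $j$-marked site. Since $\sum_j\Pi_j\rho_j<\infty$, the sums are almost surely finite. The process $Q$ is stationary, causal and integer-valued.

**Step 4: proof of (a).** A forward record from $s$ is a site $u\ge s$ at which $U$ attains its minimum over $[s,u]$. Backward records are defined symmetrically. Among $g$ iid values, the number $\nu$ of records is a sum of independent Bernoulli$(1/i)$ variables, so $\mathbb E2^\nu=g+1$. Outside an event of probability $O(N^{-5})$, we therefore have both of the following:

- Each $s\in[-N,N]$ has at most $12J$ records within distance $N^6$ in each direction.
- No arc ending in $[-N,N]$ is longer than $N^6$.

Fix $-N\le s<t\le N$. The forward records from $s$ and the backward records from $t$ meet at the minimizer of $U$ on $[s,t]$. They divide $[s,t]$ into at most $24J$ arcs. No such record is interior to an arc within $[s,t]$. By Step 1, the total carry of the arcs within $[s,t]$ thus differs from $p(t-s)$ by at most $24J$.

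Every other arc $(a,b)$ ending in $(s,t]$ has $a<s<b$. Its endpoints are records from $s$, so there are at most $(12J)^2$ such arcs. Hence the primitive of $Q^\circ$ with $\Sigma_0^\circ=0$ satisfies $|\Sigma_t^\circ-pt|\le CJ^2$ for $|t|\le N$.

Next we bound $\Gamma_t$ for $|t|\le N$. By (8), scales $j>6J$ contribute with probability at most

$$\sum_{j>6J}(2N+\Pi_j)\rho_j=O(N^{-4}).$$

For $j\le6J$, the number of $j$-marked sites in $(t-\Pi_j-2^j,t]$ is binomial with mean at most $CJ^{1/4}$. It exceeds $J^2$ with probability at most $\exp(CJ^{1/4}-J^2)$. A union bound over $j$ and $t$ shows that, with probability $1-O(N^{-4})$,

$$\max_{|t|\le N}|\Gamma_t|\le6J\sum_{h\le b_{6J}}(4J^2)^h\le\exp(CJ^{1/4}\log J).$$

For large $J$, the primitive $\Sigma=\Sigma^\circ-\Gamma$ of $Q$ therefore satisfies $\max_{|t|\le N}|\Sigma_t-pt|\le w(N)$ with probability $1-O(N^{-4})$. Applying this at $N,2N,4N,\ldots$ proves (a).

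**Step 5: influence on the undelayed terms.** Let $k\ge4$. The contribution of the pair $(k-g,k)$ to $R_k$ involves $U_0$ only if $g\ge k$. Let $j$ be its scale, and let $\mu$ be the minimum of $U$ over its interior sites other than $0$.

Replacing $U_0$ by $U_0'$ changes this contribution only if $\mu>\rho_j$, $U_k<\mu$ and $\min(U_0,U_0')<\mu$. When $g>k$, we also need $U_{k-g}<\mu$. Since $\mu$ is a minimum of at least $g-2$ uniforms, Cauchy–Schwarz gives, for $i=2,3$,

$$\mathbb E[\mu^i\mathbf 1\{\mu>\rho_j\}]\le Cg^{-i}(1-\rho_j)^{(g-2)/2}\le Cg^{-i}e^{-\lambda_j/4}.$$

Use $i=2$ for $g=k$ and $i=3$ for $g>k$. Summing over $g$ yields

$$\mathbb E|R_k-R_k^*|\le Ck^{-2}\exp\{-(\log_2k)^{1/4}/4\}.\tag{10}$$

For the charges, $\mathbb E|\chi_j(A)-\chi_j^*(A)|\le2(4\rho_j)^{|A|}\mathbf 1\{0\in A\}$. Fix $t=\max A$, and suppose that $A$ has $h$ elements besides $0$ and $t$. There are at most $2^{jh}/h!$ such sets. Their total expected change is at most

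$$32\rho_j^2\frac{(4\lambda_j)^h}{h!}\quad(1\le t\le2^j),\qquad 8\rho_j\frac{(4\lambda_j)^h}{h!}\quad(t=0),\tag{11}$$

and it is zero for other $t$. Moreover,

$$\sum_{h\ge b_j-1}\frac{(4\lambda_j)^h}{h!}\le e^{1-b_j+4e\lambda_j}\le e^{1-2\lambda_j}.$$

Summing over the scales with $2^j\ge k$ shows that the middle term of (9) also obeys the bound in (10).

**Step 6: influence on the delayed terms.** Define

$$\mathcal K=\bigcup_{j\ge1}\bigcup_{i\le b_j}\{k:1\le k\le2^j+\Pi_j,\ \pi_{j,i}\text{ divides }k\}.$$

If $0\in A$ and $z_j(A)=k\ge1$, then $k$ belongs to the $j$th set of this union. So the last term of (9) is unaffected at positive times outside $\mathcal K$. Together with Step 5, this proves (b).

By (8), $2^j+\Pi_j\le C2^j$, so only scales $j\ge J-C$ reach times $k>N/4$. Hence

$$|\mathcal K\cap(N/4,N]|\le N\sum_{j\ge J-C}b_je^{-\sqrt j}\le CNe^{-\sqrt J/2}.$$

By (11), the total expected change of all scale-$j$ charges is at most $40\lambda_j^22^{-j}e^{4\lambda_j}$. Summing over $j\ge J-C$ and adding Step 5 proves (c).

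Finally, a charge arriving at $k$ has $\max A\in(k-\Pi_j,k]$. By (11), the expected change at $k$ from delayed scale-$j$ charges is at most

$$e^{4\lambda_j}\big(32\Pi_j\rho_j^2+8\rho_j\mathbf 1\{\Pi_j>k\}\big).$$

Bound the indicator by $\Pi_j^2/k^2$ and sum over $2^j\ge k/C$. By (8), the result is $O(k^{-2+\epsilon})$. ∎

### A.3 Rounding by running maxima

The variables $Q_t$ may be negative or exceed one. To correct this, define for an integer sequence $x$

$$(\mathcal Tx)_t=\min_{s\le t}(x_s+\dots+x_t)_+ .$$

This map is causal, integer-valued and commutes with shifts. It satisfies $0\le(\mathcal Tx)_t\le(x_t)_+$. If a primitive $\Sigma$ of $x$ has a finite running maximum $M_t=\max_{s\le t}\Sigma_s$, then $(\mathcal Tx)_t=M_t-M_{t-1}$.

For a set $E$ of nonnegative times, write $E^{[d]}=\{u\ge0:E\cap[u,u+d]\ne\emptyset\}$.

**Lemma 6 (Stability of rounding).** *Fix $p,K>0$, and let $N$ be sufficiently large.*

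*(i) If $x$ is $(p,K,N)$-balanced, so is $\mathcal Tx$.*

*(ii) Suppose that $x$ and $x'$ are $(p,K,N)$-balanced and agree at negative times. With $d=\lceil6Kw(N)/p\rceil$, every $E\subset[0,N]$ satisfies*

$$\sum_{t\in E}|(\mathcal Tx)_t-(\mathcal Tx')_t|\le\sum_{u\in E^{[d]}}|x_u-x_u'|.$$

*Proof.* Take $N$ so large that $s\mapsto ps+K'w(N\vee|s|)$ is nondecreasing for $0\le K'\le3K$. Then $\Sigma_t\le M_t\le pt+Kw(N\vee|t|)$, which proves (i).

For (ii), transform $x$ into $x'$ by unit changes, first at time $0$, then at time $1$, and so on through time $N$. Later entries are irrelevant by causality.

Let $\Sigma,\Sigma'$ be primitives witnessing balance. While entry $u$ is being changed, the intermediate sequence $y$ has a primitive $\Sigma^y$ equal to $\Sigma'_t$ for $t<u$ and to $\Sigma_t+\gamma$ for $t\ge u$. The constant $\gamma$ lies between $\Sigma'_{u-1}-\Sigma_{u-1}$ and $\Sigma'_u-\Sigma_u$. Thus $|\gamma|\le2Kw(N)$, and $y$ is $(p,3K,N)$-balanced.

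Differences of $\Sigma^y$ are integers. Raising $y_u$ by one therefore raises its running maximum at $t\ge u$ by

$$\mathbf 1\Big\{\max_{u\le s\le t}\Sigma_s^y\ge M^y_{u-1}\Big\}.$$

This indicator is nondecreasing in $t$, so $\mathcal Ty$ changes by one unit at a single time $t\ge u$. If $u+d\le N$, then

$$\Sigma^y_{u+d}\ge p(u+d)-3Kw(N)\ge pu+3Kw(N)\ge M^y_{u-1}.$$

Hence a change within $[0,N]$ always occurs in $[u,u+d]$. A unit decrease is the reverse of a unit increase. Summing over all unit changes proves (ii). ∎

### A.4 Construction of the scores

*Proof of Theorem 1(ii).* Let $\varepsilon_t=(U_t,W_t)$ be iid uniform on $[0,1]^2$, and let $Q^i$ be the process of Lemma 5 for $p_i$. Starting from $I^{r+1}\equiv1$, define

$$I^i=I^{i+1}-\mathcal T(I^{i+1}-\mathcal TQ^i),\qquad i=r,\ldots,1.$$

The inequality $0\le\mathcal Tx\le x_+$ gives $0\le I^i\le I^{i+1}$. These are therefore nested, stationary, causal indicator processes.

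If every $Q^i$ is $(p_i,3,N)$-balanced, induction with Lemma 6(i) shows that every $I^i$ is $(p_i,C,N)$-balanced. The two applications of $\mathcal T$ have the positive rates $p_i$ and $p_{i+1}-p_i$. Taking $N\in[n,2n)$, we obtain

$$\mathbb P\Big\{\Big|\sum_{t=1}^n(I^i_t-p_i)\Big|>Cw(n)\Big\}\le Cn^{-4}.\tag{12}$$

By stationarity and boundedness, $\mathbb EI_t^i=p_i$ and $\operatorname{Var}(\sum_{t\le n}I_t^i)=O(w(n)^2)$.

Let $i$ be the least index with $I_t^i=1$, and put

$$V_t=p_{i-1}+(p_i-p_{i-1})W_t.$$

Then $V_t$ is uniform, and $I_t(p_i)=I_t^i$ almost surely for each $i$. Given $(U_t)$, the scores are independent, with densities at most $1/\min_i(p_i-p_{i-1})$. This verifies Assumptions 2 and 3.

For $p\in[p_{i-1},p_i]$, the expected conditional variance of $\sum_{t\le n}I_t(p)$ given $(U_t)$ is $n$ times the right side of (3). The conditional mean is a fixed convex combination of the sums of $I^{i-1}$ and $I^i$, with $I^0=0$. Its variance is $O(w(n)^2)$. This gives (3) once we show that $\Theta<\infty$.

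Let $N=2^J$ be large, and now write $\Delta_k=\sum_i\mathbb E|Q_k^i-Q_k^{i*}|$. With probability $1-O(N^{-4})$, all $Q^i$ and $Q^{i*}$ are balanced. They agree at negative times. On this event, repeated use of Lemma 6(ii) gives

$$\sum_{k\in E}\sum_i|I_k^i-I_k^{i*}|\le C\sum_{k\in E^{[D]}}\sum_i|Q_k^i-Q_k^{i*}|,\qquad D=\lceil Cw(N)\rceil<N/4.$$

For $k\ge1$, the score $V_k$ changes only if some $I_k^i$ changes. Therefore

$$\sum_{k\in E}\theta_k^2\le C\sum_{k\in E^{[D]}}\Delta_k+CN^{-3},\qquad E\subset(N/2,N].\tag{13}$$

Let $E_1$ consist of the $k\in(N/2,N]$ for which $[k-D,k]$ meets $\mathcal K$, and let $E_2$ contain the remaining $k$. By Lemma 5(c), (13) and Cauchy–Schwarz,

$$\Big(\sum_{k\in E_1}\theta_k\Big)^2\le C\,w(N)Ne^{-\sqrt J/2}\cdot N^{-1}e^{5J^{1/4}}\le Ce^{-\sqrt J/4}.$$

The set $E_2^{[D]}$ avoids $\mathcal K$, so Lemma 5(b) similarly gives

$$\Big(\sum_{k\in E_2}\theta_k\Big)^2\le Ce^{-cJ^{1/4}}.$$

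The square roots of both bounds are summable over $J$. Hence $\Theta<\infty$.

Finally, apply (13) to a singleton and use the last assertion of Lemma 5. This gives $\theta_k=O(k^{-a})$ for every $a<1$. ∎

### A.5 Realized coverage and studentization

*Proof of Theorem 2.* Write $I_t=I_t(p)$ and $\nu_n=|k_n-\sum_{t=1}^nI_t|$. Exactly $\nu_n$ calibration indicators change when the threshold moves from $p$ to $\widehat q_n$. By (12), $\nu_n\le Cw(n)$ with probability tending to one.

Also by (12), with probability tending to one, each of the two cells $(p_{i-1},p_i]$ adjacent to $p$ contains at least $cn$ calibration scores. Given $(U_t)$, these scores are independent and uniform on their cells. Take $\delta=C'w(n)/n$ with $C'$ large. Binomial concentration shows that $(p-\delta,p]$ and $(p,p+\delta]$ each contain more than $\nu_n$ calibration scores with probability tending to one. On that event, $|\widehat q_n-p|\le\delta$.

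The expected fraction of test scores within $\delta$ of $p$ is $2\delta$. By stationarity and (12), the test average of $I_t$ is $p+O_{\mathbb P}(w(m)/m)$. This proves the rate.

For the second claim we bound $\widehat\sigma$ from below. Let $S_j$ be the sum of $I_t$ over block $j$, and put $G_j=\mathbf 1\{|S_j-\ell p|\ge1/2\}$. If $I_1\ne I_{\ell+1}$, the counts over $[1,\ell]$ and $[2,\ell+1]$ are different integers. At least one is then at distance $1/2$ or more from $\ell p$. Thus

$$\mathbb EG_1\ge\tfrac12\mathbb P(I_1\ne I_{\ell+1})\longrightarrow p(1-p).$$

For $h\ge2$, compare $G_{1+h}$ with $\mathbb E_{(\ell,\infty)}G_{1+h}$, which is independent of $G_1$. By (6) and the bound $\tau_N=O(N^{-1+\epsilon})$,

$$|\operatorname{Cov}(G_1,G_{1+h})|\le\ell\,\tau_{(h-1)\ell+1}=O\{n^\epsilon/(h-1)\},\qquad 2\le h<B.$$

Choose $\epsilon<1-\zeta$. The variance of $B^{-1}\sum_jG_j$ is then $O(n^\epsilon\log n/B)\to0$. So at least $cB$ blocks have $G_j=1$, with probability tending to one.

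At most $\nu_n=o_{\mathbb P}(B)$ blocks have $\widehat S_j\ne S_j$, and $\overline S-\ell p=O_{\mathbb P}(w(n)/B)=o_{\mathbb P}(1)$. Therefore $\widehat\sigma^2\ge c/\ell$ with probability tending to one. It follows that

$$T_{n,m}=O_{\mathbb P}\{w(n)\sqrt{\ell/n}\}=o_{\mathbb P}(1).\qquad∎$$

## Appendix B. Proofs for the variance floor and inference

Appendix B.1 proves the floor by comparing the line with a cycle. Appendix B.2 shows that its order is attained, and Appendix B.3 treats the variance estimator. The level $p$ is fixed, and we drop it from $I_t$, $\mathcal D_t$ and $\sigma$.

### B.1 Comparison with a cycle

*Proof of Theorem 3(i) and (iii).* Let $g_t=\mathbb E_{(t-N,t]}I_t$. By (6),

$$\mathbb E\operatorname{dist}(g_t,\mathbb Z)\le\|g_t-I_t\|_1\le\tau_N.\tag{14}$$

For a finite interval $A$, define

$$\Psi_A=\sum_t(\mathbb E_AI_t-p),\qquad \widetilde\Psi_A=\sum_t(\mathbb E_Ag_t-p).$$

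Telescoping gives $\mathbb E_A\sum_{s\in A}P_sI_t=\mathbb E_AI_t-p$. The first series therefore converges in $L^2$, and $\Psi_A=\mathbb E_A\sum_{s\in A}\mathcal D_s$. Since $\mathbb E_Ag_t=\mathbb E_{A\cap(t-N,t]}I_t$, inequality (6) gives

$$\|\Psi_A-\widetilde\Psi_A\|_1\le\sum_{s\in A}\sum_{t\ge s+N}\theta_{t-s}^2=|A|\tau_N.$$

If the interval $A'$ immediately follows $A$, causality gives $\Psi_{A\cup A'}-\Psi_A=\mathbb E_{A\cup A'}\sum_{s\in A'}\mathcal D_s$. By orthogonality of martingale differences,

$$\|\widetilde\Psi_{A\cup A'}-\widetilde\Psi_A\|_1\le\sigma\sqrt{|A'|}+(2|A|+|A'|)\tau_N.\tag{15}$$

Now place iid innovations on a cycle of length $M\ge3N$. Define $g_t$ by the same function of $N$ consecutive innovations, and define $\widetilde\Psi$ by summing over the cycle. Divide the cycle into consecutive intervals $A_1,A_2,A_3$, each of length at least $N$, and put $A_4=A_1$. We claim that

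$$\sum_{t=1}^M(g_t-p)=\sum_{i=1}^3(\widetilde\Psi_{A_i\cup A_{i+1}}-\widetilde\Psi_{A_i}).\tag{16}$$

Each window of length $N$ lies in two consecutive intervals, say $A_1\cup A_2$. For the corresponding $f=g_t-p$,

$$\mathbb E_{A_1\cup A_2}f=f,\quad \mathbb E_{A_2\cup A_3}f=\mathbb E_{A_2}f,\quad \mathbb E_{A_3\cup A_1}f=\mathbb E_{A_1}f,\quad \mathbb E_{A_3}f=0.$$

This verifies (16) term by term.

No window can reach across the interval complementary to $A_i\cup A_{i+1}$. Each summand on the right of (16) therefore has the same law as its counterpart on the line. By (15), the left side has $L^1$ norm at most $\sigma\sqrt{3M}+3M\tau_N$. Distance to $\mathbb Z$ is subadditive, so (14) yields

$$\operatorname{dist}(Mp,\mathbb Z)\le\sigma\sqrt{3M}+4M\tau_N,\qquad M\ge3N.\tag{17}$$

Put $\bar p=\min(p,1-p)$. As $M$ runs from $3N$ to $4N$, the number $M\bar p$ advances by at least $1/2$, in steps of at most $1/2$. Hence some such $M$ has $\operatorname{dist}(Mp,\mathbb Z)=\operatorname{dist}(M\bar p,\mathbb Z)\ge1/4$. For this $M$, (17) gives $1/4\le\sigma\sqrt{12N}+1/8$. This proves (i).

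Under the hypothesis of (iii),

$$\sum_{N\ge2}\frac{\tau_N}{\log N}\le C\sum_{k\ge2}\frac{k\theta_k^2}{\log k}\le C'\Theta<\infty.$$

Since $\sum_N1/(N\log N)$ diverges, $\liminf_N N\tau_N=0$. Part (i) therefore applies at every level. ∎

### B.2 Attaining the order of the floor

*Proof of Theorem 3(ii).* Let $\varepsilon_t=(U_t,W_t,\Phi_t)$ be iid uniform on $[0,1]^3$. Let $a_t$ minimize $U$ over $(t-N,t]$, and put

$$I_t=\lfloor\Phi_{a_t}+p(t-a_t+1)\rfloor-\lfloor\Phi_{a_t}+p(t-a_t)\rfloor.$$

This is a Bernoulli$(p)$ variable. Set $V_t=pW_t$ if $I_t=1$, and $V_t=p+(1-p)W_t$ otherwise. These scores are uniform, satisfy Assumptions 1–3, and have $\tau_N=0$.

Let $h=\lceil N/2\rceil$. The windows for $t=1,\ldots,h$ share at least $h$ sites, and their union contains $2h-2$ other sites. Let $\nu$ count the other sites whose $U$-value is below the minimum over the shared sites. By exchangeability, $\mathbb P(\nu\ge i)\le(2/3)^i$.

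The sequence $a_1,\ldots,a_h$ is nondecreasing and takes at most $\nu+1$ values. Over each run of constant $a_t$, the sum of $I_t-p$ telescopes to a number of modulus less than one. Hence

$$\operatorname{Var}\Big(\sum_{t=1}^hI_t\Big)\le\mathbb E(\nu+1)^2\le\sum_{i\ge0}(2i+1)(2/3)^i=15.$$

Blocks of length $h$ whose indices differ by at least three are independent. Thus $\sigma^2\le5\cdot15/h\le150/N$. ∎

### B.3 Block-based variance estimation

*Proof of Proposition 4.* We have $\widehat\sigma=\mathcal N(\widehat S)$ for the seminorm

$$\mathcal N(x)=\Big\{\frac1{\ell B}\sum_j(x_j-\bar x)^2\Big\}^{1/2}\le\Big\{\frac1{\ell B}\sum_jx_j^2\Big\}^{1/2}.$$

We replace $\widehat S$ in stages, using the triangle inequality for $\mathcal N$.

First, let $S_j$ be the block sums of $I_t$, and put $\delta=K/\sqrt n$. On the event $|F(\widehat q_n)-p|<\delta$, the difference $|\widehat S_j-S_j|$ is at most the block sum of $f_t=I_t(p+\delta)-I_t(p-\delta)$. By (5) and dominated convergence,

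$$\ell^{-1/2}\Big\|\sum_{t=1}^\ell f_t\Big\|_2\le2\delta\sqrt\ell+2\sum_{k\ge0}\min(\theta_k,\sqrt\delta)\longrightarrow0.$$

Letting $K\to\infty$ and using (1) gives $\mathcal N(\widehat S-S)\to0$ in probability.

Second, (4) lets us replace $S_j-\ell p$ by the block sum of $\mathcal D_t$, at a cost tending to zero in $L^2$.

Third, replace $\mathcal D_t$ by the bounded martingale difference $\mathcal D_t'=P_t(\mathcal D_t\mathbf 1\{|\mathcal D_t|\le K\})$. The $L^2$ cost is at most $\|\mathcal D_0-\mathcal D_0'\|_2$, which tends to zero as $K\to\infty$, uniformly in $n$.

Let $M_j$ be the block sums of $\mathcal D_t'$. The variables $M_j^2-\sum_{t\in\text{block }j}(\mathcal D_t')^2$ are martingale differences in $j$, with second moments $O(\ell^2)$. Their sum divided by $\ell B$ thus has variance $O(1/B)$. Also $\mathbb E\overline M^{\,2}/\ell=O(1/B)$. The ergodic theorem now gives $\mathcal N(M)\to\|\mathcal D_0'\|_2$ in probability.

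Letting $K\to\infty$ proves that $\widehat\sigma\to\sigma$ in probability. When $\sigma>0$, the limit of $T_{n,m}$ follows from (1) and Slutsky's theorem. ∎
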